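# Adaptive Sparse Recovery with Unknown Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamath and Price studied recovery of an approximately $k$-sparse vector in $\mathbb{R}^n$ from a constant number $R$ of rounds of linear measurements. They showed that about $k\log^{1/R}n$ measurements suffice, and that this many are necessary for small $k$. Their algorithm is told $k$. We ask whether it can instead be told only a target $\ell_2$ error, and pay for the smallest $k$ that achieves it.

We show that this costs two rounds. For fixed $R\ge4$, the optimal number of measurements is $\Theta(k\log^{1/(R-2)}n)$. It is $\Theta(k\log n/\log\log n)$ for three rounds and $\Theta(k\log n)$ for two. More generally, we determine the optimal cost up to constant factors when $k$ is known to lie in any given subinterval of $[1,n^{0.9}]$.

The lower bounds allow arbitrary real measurements and any constant approximation factor. The matching upper bounds need a large constant approximation factor, and their decoder is not efficient.

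## 1 Introduction

A sparse recovery algorithm observes linear measurements of a vector $x\in\mathbb{R}^n$ and outputs an estimate whose error is comparable to

$$\operatorname{Err}(x,k)=\min_{k\text{-sparse }x'}\|x-x'\|_2 .$$

An $R$-round algorithm observes $A_1x,\dots,A_Rx$. The entries and the number of rows of each $A_r$ may depend on earlier observations and on a random seed.

For $k\le n^{0.9}$, one round takes $\Theta(k\log n)$ measurements [GLPS10, PW11]. Kamath and Price [KP19] gave an $R$-round algorithm with $O(k\log^{1/R}n\cdot\log^*k)$ measurements, and proved a lower bound of $\Omega(k\log^{1/R}n)$ when $\log k<\log^{1/R}n$. Their main algorithmic gain is that no round is spent on setup or cleanup. Earlier techniques gave the exponent $1/(R-3)$.

To use every round, their algorithm must know $k$ from the start. But a user is more likely to know how much error is tolerable than how many coordinates that will take. Given a target $\tau>0$, define

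$$k_\tau(x)=\min\{k\ge1:\operatorname{Err}(x,k)\le\tau\}.$$

We would like error $O(\tau)$ at a cost proportional to $k_\tau(x)$. This is the $\ell_2$ version of the *noise-capped* recovery problem of Andoni, Kamma, Krauthgamer and Price [AKKP18], who asked for its tradeoff between rounds and measurements.

The following definition also allows partial knowledge of the sparsity. Fix $C\ge1$, and let $1\le k_0\le k_1\le n$ be integers. An algorithm that is given $\tau$ has **overhead $\rho\ge1$ on $[k_0,k_1]$** if, for every $\tau$ and every $x$ with $k_\tau(x)\le k_1$, with probability at least $3/4$ its output $\hat x$ and its total number of measurements $m$ satisfy

$$\|x-\hat x\|_2\le C\tau\qquad\text{and}\qquad m\le\rho\max\{k_0,k_\tau(x)\}. \tag{1}$$

Known sparsity is the range $[k,k]$, and unknown sparsity is the range $[1,n]$.

| Result | Range | Overhead | Comment |
|---|---|---|---|
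| [KP19], upper | $[k,k]$ | $O(\log^{1/R}n\cdot\log^*k)$ | |
| [KP19], lower | $[k,k]$ | $\Omega(\log^{1/R}n)$ | $\log k<\log^{1/R}n$ |
| Corollaries 2.7, 3.6 | $[1,n]$ | $\Theta(\log n)$ | $R=2$ |
| | $[1,n]$ | $\Theta(\log n/\log\log n)$ | $R=3$ |
| | $[1,n]$ | $\Theta(\log^{1/(R-2)}n)$ | $R\ge4$ |
| | $[k_0,n]$ | $\Theta(\log^{1/(R-1)}n)$ | $R\ge2$, $\log n\le k_0\le n^{0.8}$ |
| Theorems 2.8, 3.7 | $[1,n]$ | $\Theta(\log^{1/(R-2)}n)$ | $R\ge3$, expected cost |

Table 1: Measurements per unit of sparsity, for constant $R$ and a sufficiently large constant $C$.

We show that the results of [KP19] cannot be extended to unknown sparsity without giving back two rounds. Three rounds beat two by only a $\log\log n$ factor. If the cost must be bounded in expectation, even that gain disappears.

The constant-probability bounds come from a single formula. Let $Q=k_1/k_0$ and

$$F_c(\rho)=\Big(1+\frac{\rho}{Q}\Big)\Big(1+\frac{\rho}{Q^{c/(\rho k_0)}}\Big)(1+\rho)^{R-2}. \tag{2}$$

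For $k_1\le n^{0.9}$, overhead $\rho$ requires $F_c(\rho)\ge c\log n$ for a constant $c>0$ (Theorem 2.6). Conversely, if $F_1(\rho)\ge\log n$, then overhead $O(\rho)$ is achievable for large constant $C$ (Theorem 3.5). Each round contributes one factor to (2), and that factor is discounted by the uncertainty about $k$ when the round begins.

At $Q=1$ this is the known-sparsity rate $\log^{1/R}n$. We need that rate as a tool, for polynomially large $k$ and for rounds of unequal sizes, so we prove it in that form. Our subject is the two discounts that appear when $Q>1$.

Throughout, $R\ge2$ and $C$ are fixed, $n$ is sufficiently large, and logarithms are base two. Hidden constants may depend on $R$ and $C$.

### 1.1 Related Work

The benefit of adaptivity for known sparsity was shown in [IPW11] and refined in [NSWZ18, KP19]. The matching lower bound for $k=1$ is from [PW13].

With many rounds, unknown sparsity can be handled by a stopping rule [MSW08] or by repeatedly doubling a guess for $k$. The latter takes $O(\log k)$ rounds [AKKP18]. Lopes [Lop13] estimates the proxy $\|x\|_1^2/\|x\|_2^2$ from few measurements, but this proxy does not determine $k_\tau(x)$. Deterministic estimation of exact sparsity is studied in [AFM17].

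The closest analogue is competitive group testing [DM10], where one stage estimates the number of defectives and later stages find them. Bshouty et al. [BCH+23] proved that a nonadaptive constant-factor estimate takes $\Omega(\log n)$ group tests. We borrow their idea of comparing neighboring scales. Their proof couples Boolean outcomes, and real measurements need a different argument.

### 1.2 Overview of Lower Bound

**Problem instance.** As in [PW13, KP19], we plant $k$ spikes in Gaussian noise. We also make $k$ random while keeping the expected energy of the spikes fixed, so that the norm of $x$ says little about $k$.

**The first round is small.** The algorithm must be cheap on the zero vector. Hence its first round has at most $\rho k_0$ rows, even when the true sparsity is $k_1$. This gives the first discount in (2).

**The second round is small too.** A vector with $2k$ spikes can be obtained by splitting each of $k$ spikes into two of half the energy. Splitting preserves the first three moments. A column of the measurement matrix therefore detects it only if the column has just the right norm. A short column is hidden by the noise, and long columns are too rare to be hit.

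We show that, as $k$ runs over powers of two, the distribution of $m$ measurements travels a total variation distance of only $O(m)$. So after one round, a typical $k$ is still uncertain by a factor $Q^{\Omega(1/(\rho k_0))}$. To stay within budget, the algorithm must size its second round for the low end of this uncertainty.

**Small rounds do not help.** It remains to show that rounds of sizes $kt_1,\dots,kt_R$ require $\prod_r(1+t_r)=\Omega(\log n)$. The bound of [KP19] loses a $\log k$ term, because prior information can make the spikes add coherently. We cannot afford this, since our hard instances have $k=n^{\Omega(1)}$.

Like [KP19], we set aside a small fraction of the spikes in each round. We choose them by a greedy scan that also removes coherent contributions. We then use a truncated likelihood ratio argument, in the style of [SER18].

### 1.3 Overview of Upper Bound

**Estimating the sparsity.** One subsampled Gaussian measurement gives a noisy comparison between $k_\tau(x)$ and a chosen level. A similar measurement is used for tail estimation in [NS19]. We test a coarse grid of levels in the first round and a fine grid in the second.

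**Recovering while estimating.** In parallel, we run a known-sparsity algorithm for every power of two still under consideration. The largest guess dominates the cost, so the first two rounds run at reduced strength. From the third round on, only one guess remains.

**Known sparsity.** We use the SNR boosting and triple Gaussian hashing of [KP19]. We replace their black box from [PW12] by exhaustive least squares. This saves a $\log^*k$ factor at the cost of running time.

## 2 Lower Bound

Set $\tau=2\sqrt n$ and $\kappa=12(C+1)$. The distribution $\mathcal D_k$ draws

$$x=s+w,\qquad s=\mu\sum_{i=1}^k\epsilon_ie_{X_i},\qquad \mu=\kappa\sqrt{n/k}.$$

Here $w\sim N(0,I_n)$, the positions $X_i\in[n]$ and signs $\epsilon_i$ are uniform, and all are independent. We call $(X_i,\epsilon_i)$ the $i$th *spike*. For $W\subseteq[k]$, we write $s_W=\mu\sum_{i\in W}\epsilon_ie_{X_i}$.

With probability $1-e^{-\Omega(n)}$ we have $\|w\|_2\le\tau$, and hence $k_\tau(x)\le k$. A run is *accurate* if $\|x-\hat x\|_2\le C\tau$.

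By Gram–Schmidt, we may assume that all the rows used by a deterministic algorithm are orthonormal. Then, given the spikes and the earlier observations, $Y_r=A_rx$ has distribution $N(A_rs,I)$.

We first show that few measurements cannot separate neighboring scales. For a signed measure, $\|\cdot\|$ denotes its total variation norm.

**Lemma 2.1.** *Let $A$ have $m$ orthonormal rows, and let $P_j$ be the distribution of $Ax$ for $x\sim\mathcal D_{2^j}$. For a constant $C_1$ depending only on $C$,*

$$\sum_{j\ge0:\,2^j\ge m}\|P_j-P_{j+1}\|\le C_1m .$$

*Proof.* Let $\gamma=N(0,I_m)$. For $v\in\mathbb R^m$, let $\Delta_v=\frac12(\delta_v+\delta_{-v})-\delta_0$, where $\delta_v$ is the point mass at $v$. Fix $k=2^j$, and take $v=\mu Ae_X$ for uniform $X\in[n]$.

The contribution of one spike of $\mathcal D_k$, and that of two spikes of $\mathcal D_{2k}$, have distributions

$$\nu=\delta_0+\mathbb E\Delta_v,\qquad \nu'=(\delta_0+\mathbb E\Delta_{v/\sqrt2})^{*2}.$$

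Thus $P_j=\gamma*\nu^{*k}$ and $P_{j+1}=\gamma*(\nu')^{*k}$. Convolution with a probability measure does not increase the norm. Replacing the $k$ factors one at a time therefore gives

$$\|P_j-P_{j+1}\|\le k\,\|\gamma*(\nu-\nu')\|.$$

Now

$$\nu-\nu'=\mathbb E\big[\Delta_v-2\Delta_{v/\sqrt2}\big]-(\mathbb E\Delta_{v/\sqrt2})^{*2}.$$

Let $Z=\kappa^2n\|Ae_X\|_2^2$, whose distribution does not depend on $k$. Then $\|v\|_2^2=Z/k$ and $\mathbb EZ=\kappa^2m$. By Lemma A.1,

$$\|P_j-P_{j+1}\|=O\Big(\mathbb E\min\{k,Z^2/k\}+\kappa^4m^2/k\Big).$$

Summed over powers of two $k$, the minimum contributes at most $4Z$. Summed over powers of two $k\ge m$, the last term contributes at most $2\kappa^4m$. □

In the next lemma, $f$ will be the size of the second round. The lemma says that $f$ is rarely just below the budget.

**Lemma 2.2.** *In the setting of Lemma 2.1, let $\mathcal J$ consist of $J$ consecutive nonnegative integers $j$ with $2^j\ge m$. For every measurable $f:\mathbb R^m\to\mathbb R$, every $\rho>0$ and every integer $d\ge1$,*

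$$\sum_{j\in\mathcal J}P_j\big[\rho2^{j-d}<f\le\rho2^j\big]\le\frac J{20}+d+20C_1dm .$$

*Proof.* Let $E_j$ be the event in the $j$th term. Each point lies in at most $d$ of the $E_j$. Split $\mathcal J$ into at most $J/(20d)+1$ intervals, each of length at most $20d$.

Consider one interval $I$ with first element $j_0$, and let $L_I=\sum_{j\in I}\|P_j-P_{j+1}\|$. Then

$$\sum_{j\in I}P_j[E_j]\le\sum_{j\in I}\big(P_{j_0}[E_j]+L_I\big)\le d+20dL_I .$$

Sum over the intervals and apply Lemma 2.1. □

We next bound the progress made by rounds of given sizes.

**Definition 2.3.** *Let $A$ have $m\ge k$ orthonormal rows, let $V\subseteq[k]$, and let $\theta\ge2$. The **scan** starts with $z=0$ and visits the indices $i\in V$ in order. It accepts $i$ if $v_i=\mu\epsilon_iAe_{X_i}$ satisfies*

$$\|v_i\|_2^2\le\theta\kappa^2m/k\qquad\text{and}\qquad\langle z,v_i\rangle^2\le\theta\kappa^2\|z\|_2^2/k ,$$

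*in which case it adds $v_i$ to $z$. We write $\operatorname{Rej}(A,V,\theta)$ for the set of indices it rejects.*

**Lemma 2.4.** *The final value of $z$ always satisfies $\|z\|_2\le3\kappa\sqrt{\theta m}$. For fixed $A$ and $V$, any $\alpha>0$, and independent uniform spikes,*

$$\Pr\big[|\operatorname{Rej}(A,V,\theta)|>\alpha k\big]\le2^k(2/\theta)^{\alpha k}.$$

*Proof.* Let $M$ be the largest value of $\|z\|_2$ during the scan. Each acceptance increases $\|z\|_2^2$ by at most $2\kappa M\sqrt{\theta/k}+\theta\kappa^2m/k$. Since $k\le m$,

$$M^2\le2M\kappa\sqrt{\theta m}+\kappa^2\theta m ,$$

which gives the first claim.

Given the earlier spikes, orthonormality gives $\mathbb E\|v_i\|_2^2=\kappa^2m/k$ and $\mathbb E\langle z,v_i\rangle^2=\kappa^2\|z\|_2^2/k$. By Markov's inequality, $i$ is rejected with conditional probability at most $2/\theta$. A union bound over the possible rejected sets gives the second claim. □

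**Lemma 2.5.** *There is a constant $c_1>0$ with the following property. Let $k\le n^{0.9}$, and suppose a deterministic algorithm always takes at most $kt_r$ measurements in round $r$. If $\prod_{r=1}^R(1+t_r)\le c_1\log n$, then it is accurate on $\mathcal D_k$ with probability at most $1/10$.*

*Proof.* Pad round $r$ to exactly $m_r=\lceil k(1+t_r)\rceil$ orthonormal rows. The total is less than $n$, so this is possible. Let $\alpha=1/(4R)$, let $a$ be a large constant, and define

$$b_0=1,\qquad b_r=b_{r-1}(1+am_r/k),\qquad\theta_r=2^{ab_{r-1}} .$$

Then $\prod_{q\le r}\theta_q^{m_q}=2^{k(b_r-1)}$. Also $b_R\le(3a)^Rc_1\log n$, which is at most $\frac1{50}\log n$ if $c_1$ is small enough.

Set $W_0=\emptyset$ and

$$W_r=W_{r-1}\cup\operatorname{Rej}(A_r,[k]\setminus W_{r-1},\theta_r).$$

Let $G_r$ be the event that, for every $q\le r$,

$$|W_q\setminus W_{q-1}|\le\alpha k\qquad\text{and}\qquad\|Y_q-A_qs\|_2^2\le\theta_qm_q .$$

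*A change of measure.* Fix $0\le r\le R$. For each $W\subseteq[k]$, let $E_W$ be an event determined by the spikes and $Y_1,\dots,Y_r$. Suppose that $E_W$ has probability at most $p$ whenever we fix $Y_1,\dots,Y_r$ and the spikes in $W$, and draw the other spikes independently and uniformly. We claim that

$$\Pr[G_r\cap E_{W_r}]\le(R+1)^k\,2^{kb_r}\,p . \tag{3}$$

There are at most $(R+1)^k$ chains $V_1\subseteq\dots\subseteq V_r\subseteq[k]$. Fix one. Define a second distribution $\tilde P$, under which the spikes are drawn as before but the algorithm receives

$$Y_q\sim N(A_qs_{V_q},\sigma_q^2I),\qquad\sigma_q^2=16\kappa^2\theta_q .$$

Under $\tilde P$, the spikes outside $V_r$ are independent of the observations and the spikes inside $V_r$. Hence $\tilde P[E_{V_r}]\le p$.

Consider an outcome in $G_r$ with $W_q=V_q$ for all $q\le r$. The vector $A_q(s-s_{V_q})$ is the final value of the $q$th scan. So Lemma 2.4 gives

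$$\|Y_q-A_qs_{V_q}\|_2\le(3\kappa+1)\sqrt{\theta_qm_q}\le\sigma_q\sqrt{m_q}.$$

The ratio of the true conditional density of $Y_q$ to its conditional density under $\tilde P$ is therefore at most

$$\sigma_q^{m_q}\exp\Big(\frac{\|Y_q-A_qs_{V_q}\|_2^2}{2\sigma_q^2}\Big)\le(\sigma_q\sqrt e)^{m_q}\le\theta_q^{m_q},$$

provided $2^a\ge16e\kappa^2$. Multiplying over $q\le r$ and summing over chains proves (3).

*The event $G_R$ is likely.* For $r<R$, apply (3) with

$$E_W=\big\{|\operatorname{Rej}(A_{r+1},[k]\setminus W,\theta_{r+1})|>\alpha k\big\}.$$

The matrix $A_{r+1}$ is determined by $Y_1,\dots,Y_r$, so Lemma 2.4 supplies $p$. We get

$$\Pr[G_r\cap E_{W_r}]\le\big(4(R+1)\,2^{(1-a\alpha)b_r}\big)^k\le\frac1{100R}$$

for large $a$. By Markov's inequality, the noise condition in round $r+1$ fails with probability at most $1/\theta_{r+1}\le1/(100R)$. Thus $\Pr[G_R]\ge49/50$.

*Accuracy is unlikely.* Let $T=\{j:|\hat x_j|\ge\mu/2\}$. Now let $E_W$ be the event that $|T|\le2k$ and at least $k/2$ indices $i\notin W$ have $X_i\in T$. We may take $p=2^k(2k/n)^{k/2}$, so (3) gives

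$$\Pr[G_R\cap E_{W_R}]\le\big(O(R)\,n^{1/50-1/20}\big)^k=o(1).$$

With probability $1-o(1)$, we have $\|w\|_2\le\tau$ and at most $k/9$ spikes share a position with another spike. The latter holds because the expected number of such spikes is at most $k^2/n$.

Suppose both of these hold and the run is accurate. Then

$$\|\hat x-s\|_2^2\le4(C+1)^2n=\frac k9\cdot\frac{\mu^2}4 ,$$

so at most $k/9$ coordinates have $|\hat x_j-s_j|\ge\mu/2$. It follows that $|T|\le2k$ and that at least $7k/9$ spikes lie in $T$. On $G_R$ we have $|W_R|\le k/4$, so $E_{W_R}$ holds. The probability of an accurate run is therefore at most $1/50+o(1)$. □

We can now prove the main lower bound.

**Theorem 2.6.** *For all fixed $R\ge2$ and $C\ge1$, there is a constant $c\in(0,1)$ such that the following holds for large $n$. If $k_1\le n^{0.9}$ and some $R$-round algorithm has overhead $\rho$ on $[k_0,k_1]$, then $F_c(\rho)\ge c\log n$.*

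*Proof.* The size $m_1$ of the first round depends only on the seed. Applying (1) to $x=0$ shows that $m_1\le\rho k_0$ with probability at least $3/4$.

For $k\in[k_0,k_1]$, call a run on $\mathcal D_k$ *good* if it is accurate and takes at most $\rho k$ measurements. This has probability at least $3/4-o(1)$. So for any distribution over such $k$, we can fix a seed with $m_1\le\rho k_0$ for which the run is good with probability at least $0.4$.

When applying Lemma 2.5 below, we stop the algorithm if it is about to exceed the stated round sizes.

*Case 1: $Q^{c/(\rho k_0)}\le4$.* Take $k=k_1$. Lemma 2.5, with $t_1=\rho/Q$ and $t_r=\rho$ for $r\ge2$, gives

$$(1+\rho/Q)(1+\rho)^{R-1}>c_1\log n .$$

Hence $F_c(\rho)\ge\frac{c_1}4\log n$.

*Case 2: $Q^{c/(\rho k_0)}>4$.* Let

$$d=\Big\lceil\frac{c\log Q}{\rho k_0}\Big\rceil\le\frac{2c\log Q}{\rho k_0},\qquad\mathcal J=\{j\in\mathbb Z:\sqrt{k_0k_1}\le2^j\le k_1\}.$$

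In this case $\log Q>2\rho k_0/c$. For small $c$, it follows that $J=|\mathcal J|\ge\frac14\log Q$. It also follows that every $j\in\mathcal J$ has $2^j\ge k_0\sqrt Q\ge\rho k_0$.

Take $k=2^j$ for uniform $j\in\mathcal J$, and fix a seed as above. The size $m_2$ of the second round is a function of $Y_1$. By Lemma 2.2,

$$\Pr[\rho k2^{-d}<m_2\le\rho k]\le\frac1{20}+\frac{d(1+20C_1\rho k_0)}J\le\frac1{20}+8c(1+20C_1)\le\frac1{10}$$

for small $c$.

A good run has $m_2\le\rho k$. So for some $j$, with probability at least $0.3$, the run is good and $m_2\le\rho k2^{-d}$. Also $m_1\le k$. Lemma 2.5 now gives

$$2(1+\rho2^{-d})(1+\rho)^{R-2}>c_1\log n .$$

Since $2^d\ge Q^{c/(\rho k_0)}$, we get $F_c(\rho)\ge\frac{c_1}2\log n$.

Choosing $c\le c_1/4$ completes both cases. □

**Corollary 2.7.** *For fixed $C\ge1$, the overhead of any $R$-round algorithm on $[1,n]$ is*

$$\Omega(\log n)\ \text{ if }R=2,\qquad\Omega\Big(\frac{\log n}{\log\log n}\Big)\ \text{ if }R=3,\qquad\Omega(\log^{1/(R-2)}n)\ \text{ if }R\ge4 .$$

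*On $[k_0,n]$ with $k_0\le n^{0.8}$, it is $\Omega(\log^{1/(R-1)}n)$.*

*Proof.* Restrict to $k_1=\lfloor n^{0.9}\rfloor$. We may assume $\rho\le\log n$. Then the first factor of (2) is at most $2$, so $(1+\rho)^{R-1}=\Omega(\log n)$. This proves the last claim and the case $R=2$.

Now let $k_0=1$ and $R\ge3$. If $\rho\le c\log n/(2\log\log n)$, then $Q^{c/\rho}\ge\log n$, so the second factor is also at most $2$. Hence either $\rho=\Omega(\log n/\log\log n)$ or $(1+\rho)^{R-2}=\Omega(\log n)$. □

Finally, we consider expected cost. An algorithm has *expected overhead* $\rho\ge1$ if, for every $\tau$ and $x$, it is accurate with probability at least $3/4$ and takes at most $\rho k_\tau(x)$ measurements in expectation.

**Theorem 2.8.** *For fixed $C\ge1$, the expected overhead of any $R$-round algorithm is $\Omega(\log n)$ if $R=2$, and $\Omega(\log^{1/(R-2)}n)$ if $R\ge3$.*

*Proof.* Suppose $\rho\le c\log n$ for a small constant $c$. Let $k=\lfloor\sqrt n\rfloor$, and let $E$ be the event that $m_1\le100\rho$ and $m_2>k$. On the pure noise input $x=w$, Markov's inequality gives

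$$\Pr[E]\le\rho/k+e^{-\Omega(n)}\le n^{-1/3}.$$

Fix a seed with $m_1\le100\rho$. By convexity, the KL divergence of $Y_1$ under $\mathcal D_k$ from $Y_1$ under pure noise is at most $\frac12\mathbb E\|A_1s\|_2^2\le50\kappa^2\rho$ nats. For all other seeds, $E$ does not occur. The data processing inequality therefore gives

$$\Pr_{\mathcal D_k}[E]\le\frac{50\kappa^2\rho+\ln2}{\frac13\ln n}\le\frac1{10}.$$

By Markov's inequality on input $0$, we have $m_1\le100\rho$ with probability at least $0.99$. Similarly, the total cost on $\mathcal D_k$ is at most $100\rho k$ with probability at least $0.99-o(1)$.

So with probability at least $0.6$, the run is accurate, $m_1,m_2\le k$, and every other round has at most $100\rho k$ rows. Fixing the seed and applying Lemma 2.5 gives

$$4(1+100\rho)^{R-2}>c_1\log n .$$

For $R\ge3$ this is the claim. For $R=2$ it is impossible, so $\rho>c\log n$. □

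## 3 Upper Bound

We now match Theorem 2.6. Lemmas 3.2 and 3.3 give a known-sparsity algorithm with prescribed round sizes, and Lemma 3.4 estimates the sparsity. Theorem 3.5 combines them.

### 3.1 Preliminaries

For $S\subseteq[n]$, let $x_S$ be $x$ with the coordinates outside $S$ set to zero. Let $B=2^{20}$. We call an integer $K$ *safe* if $\operatorname{Err}(x,K)\le B^2\tau$.

We use the following nonadaptive recovery bound. Its proof is a standard least squares argument, given in Appendix B.

**Lemma 3.1.** *Let $k\le D$, $\lambda\ge1$ and $\delta\in(0,1)$. There is a nonadaptive algorithm that takes $O_\delta\big(k+k\frac{\log(D/k)}{\log2\lambda}\big)$ measurements of any $z\in\mathbb R^D$ and returns a $k$-sparse $\hat z$. With probability at least $1-\delta$,*

$$\|z-\hat z\|_2\le45\lambda\operatorname{Err}(z,k).$$

### 3.2 Algorithm

**Algorithm 3.1:** Estimate$(\mathcal L,K)$, for a cap $K$ and an infinite set $\mathcal L$ of positive integer levels $\ell_1<\ell_2<\cdots$.

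1. Let $J$ be the number of levels that are at most $K$.
2. For each $j\le J$, measure $y_j=\sqrt{\ell_j}\sum_i\beta_{ji}g_{ji}x_i$. Here the $\beta_{ji}\sim\text{Bernoulli}(1/\ell_j)$ and $g_{ji}\sim N(0,1)$ are independent.
3. Let $\xi_j=+1$ if $|y_j|>B\tau$, and $\xi_j=-1$ otherwise.
4. Choose $\hat\jmath\in\{0,\dots,J\}$ to maximize $\xi_1+\dots+\xi_{\hat\jmath}$.
5. Return $\min\{B\ell_{\hat\jmath+1},K\}$.

**Algorithm 3.2:** Recovery on $[k_0,k_1]$, where $k_0$ and $k_1$ are powers of two, with parameters $\mathcal L_1$ and $t_1,\dots,t_R$.

1. For every power of two $k'\in[k_0,k_1]$, prepare an independent copy of the algorithm of Lemma 3.3, with sparsity $k'$ and parameters $t_1,\dots,t_R$.
2. In round 1, run all the copies and compute $K_1=\text{Estimate}(\mathcal L_1,k_1)$.
3. In round 2, run the copies with $k'\le K_1$ and compute $K_2=\text{Estimate}(\{k_02^i:i\ge0\},K_1)$.
4. In the remaining rounds, run only copy $K_2$. Return its output.

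The first lemma is the boosting step of [KP19]. Part (a) follows their Lemma 3.6. Part (b) is a version of their Lemma 3.8 without the $\log n$ factor.

**Lemma 3.2.** *Let $\lambda,\Lambda\ge1$ and $\delta\in(0,1)$. One round of $O_\delta\big(k+k\frac{\log\Lambda}{\log2\lambda}\big)$ measurements yields a set $S$ such that, with probability at least $1-\delta$,*

*(a) $\|x-x_S\|_2\le255\,\delta^{-1/2}\lambda\operatorname{Err}(x,k)$, and*

*(b) $\operatorname{Err}(x_S,4k)\le\operatorname{Err}(x,k)/\Lambda$.*

*Proof.* Let $\sigma=\operatorname{Err}(x,k)$ and $D=\lceil6k\Lambda^4/\delta\rceil$. Draw a uniformly random function $h:[n]\to[D]$.

Three times independently, define $z_j=\sum_{h(i)=j}g_ix_i$ with fresh standard Gaussians $g_i$, and apply Lemma 3.1 to $z$ with failure probability $\delta/12$. Let $U$ be the union of the three output supports, and let $S=h^{-1}(U)$.

(a) Fix $h$ and consider one repetition. Let $\nu_j=\|x_{h^{-1}(j)}\|_2$, so that $z_j\sim N(0,\nu_j^2)$. Discarding the buckets of the $k$ largest coordinates of $x$ shows that $\mathbb E\operatorname{Err}(z,k)^2\le\sigma^2$.

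Let $\mathcal E$ be the event that the guarantee of Lemma 3.1 holds, and let $q_j=\Pr[\mathcal E,\ \hat z_j=0]$. Since $\Pr[|z_j|<q_j\nu_j/2]\le q_j/2$,

$$\frac18\sum_jq_j^3\nu_j^2\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j:\hat z_j=0}z_j^2\Big]\le45^2\lambda^2\sigma^2 .$$

By independence, $\sum_jq_j^3\nu_j^2$ is the expectation of $\|x-x_S\|_2^2$ times the indicator that all three repetitions succeed. By Markov's inequality, (a) fails with probability at most $3\cdot\delta/12+\delta/4=\delta/2$.

(b) Let $u$ be $x$ with its $k$ largest coordinates set to zero. Let $M_j$ be the sum of $u_i^2$ over bucket $j$, and let $N_j$ be the same sum without its largest term. Then

$$N_j^2\le M_jN_j\le M_j^2-\sum_{h(i)=j}u_i^4=\sum_{\substack{i\ne i'\\h(i)=h(i')=j}}u_i^2u_{i'}^2 .$$

So $\mathbb E\sum_jN_j^2\le\sigma^4/D$. With probability at least $1-\delta/2$, this sum is at most $2\sigma^4/(\delta D)$. Since $|U|\le3k$, Cauchy–Schwarz then gives

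$$\operatorname{Err}(x_S,4k)^2\le\sum_{j\in U}N_j\le\sigma^2\sqrt{6k/(\delta D)}\le\sigma^2/\Lambda^2 .\qquad\square$$

**Lemma 3.3.** *Let $t_1,\dots,t_R\ge0$ satisfy $\prod_r(1+t_r)\ge\frac18\log n$. For every $k$, there is an algorithm that takes $O(kt_r)$ measurements in round $r$ and achieves $\|x-\hat x\|_2\le1200\operatorname{Err}(x,k)$ with probability at least $0.9$.*

*Proof.* Take no measurements in the rounds with $t_r<1$, and renumber the other rounds $1,\dots,R'$. Put $b_0=1$ and $b_r=t_1\cdots t_r$. Then $b_{R'}\ge2^{-R-3}\log n$, and in particular $R'\ge1$.

Let $H=255R\sqrt{20R}$ and $S_0=[n]$. In round 1, use $\lambda=1$ and $\delta=1/20$. In round $r\ge2$, use $\lambda=2^{b_{r-1}}$ and $\delta=1/(20R)$.

For $r<R'$, apply Lemma 3.2 to $x_{S_{r-1}}$ with sparsity $4^{r-1}k$ and $\Lambda=H2^{b_r}$. Intersect the resulting set with $S_{r-1}$ to get $S_r$. In round $R'$, apply Lemma 3.1 to $x_{S_{R'-1}}$ with sparsity $\min\{4^{R'-1}k,n\}$, and return its output.

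In every round $\log2\lambda\ge b_{r-1}$. So round $r$ costs $O(k(1+b_r/b_{r-1}))=O(kt_r)$.

All steps succeed with probability at least $0.9$. In that case, writing $\sigma=\operatorname{Err}(x,k)$,

$$\operatorname{Err}(x_{S_r},4^rk)\le\frac{\sigma}{H2^{b_r}}\qquad(1\le r<R').$$

The first round therefore adds at most $255\sqrt{20}\,\sigma$ to the error, and each later round adds at most $\sigma/R$. The triangle inequality finishes the proof. □

**Lemma 3.4.** *Let $\hat K=\text{Estimate}(\mathcal L,K)$.*

*(a) If $K$ is safe, then $\hat K$ is safe with probability at least $0.99$.*

*(b) Let $\ell^{(i)}$ be the $i$th smallest level that is at least $Bk_\tau(x)$. Then $\Pr[\hat K>B\ell^{(i)}]\le100^{-i}$ for every $i\ge1$.*

*Proof.* Call a level $\ell$ *high* if $\ell\ge Bk_\tau(x)$, and *low* if $B\ell$ is not safe. A test is *wrong* if it returns $+1$ at a high level or $-1$ at a low level. We first show that each test is wrong with probability at most $6/B$, dropping the index $j$ from the notation.

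At a high level, one of the $k_\tau(x)$ largest coordinates is sampled with probability at most $1/B$. The contribution of the other coordinates to $y$ has second moment at most $\tau^2$. So the test is wrong with probability at most $1/B+1/B^2$.

At a low level, let $\nu$ be the $(B\ell)$th largest magnitude in $x$. Put $u_i=\min\{x_i^2,\nu^2\}$ and

$$U=\sum_iu_i=B\ell\nu^2+\operatorname{Err}(x,B\ell)^2 .$$

The variable $\ell\sum_i\beta_iu_i$ has mean $U$ and variance at most $\ell\nu^2U\le U^2/B$. By Chebyshev's inequality, it is at least $U/2>B^4\tau^2/2$ with probability at least $1-4/B$. Given such a $\beta$, the observation $y$ is Gaussian with at least this variance. So $|y|\le B\tau$ has conditional probability at most $2/B$.

The tests are independent. Among any $i$ fixed tests, at least half are wrong with probability at most $2^i(6/B)^{i/2}\le200^{-i}$.

(a) Let $j_-$ be the number of low levels tested. These are the first $j_-$ levels. If $\hat\jmath<j_-$, then by maximality at least half of the tests $\hat\jmath+1,\dots,j_-$ are wrong. This has probability at most $\sum_{i\ge1}200^{-i}\le0.01$. Otherwise, either $\hat\jmath=J$ and $\hat K=K$, or $B\ell_{\hat\jmath+1}$ is safe. In both cases $\hat K$ is safe.

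(b) Let $j_+$ be the number of levels that are not high. If $\hat K>B\ell^{(i)}$, then $\hat\jmath\ge j_++i$. By maximality, at least half of the tests $j_++1,\dots,\hat\jmath$ are then wrong. This has probability at most $\sum_{i'\ge i}200^{-i'}\le100^{-i}$. □

**Theorem 3.5.** *There is an absolute constant $C_0$ such that the following holds for fixed $R\ge2$ and large $n$. If $1\le k_0\le k_1\le n$, $\rho\ge1$ and $F_1(\rho)\ge\log n$, then some $R$-round algorithm has overhead $O(\rho)$ on $[k_0,k_1]$ with $C=C_0$.*

*Proof.* Round $k_0$ and $k_1$ up to powers of two. This at most doubles the budget in (1), and decreases $F_1(\rho)$ by at most a factor of four.

Let $\Gamma$ be the least power of two that is at least $\max\{2,Q^{1/(\rho k_0)}\}$. Run Algorithm 3.2 with

$$t_1=\rho/Q,\qquad t_2=\rho/\Gamma,\qquad t_3=\dots=t_R=\rho,$$

$$\mathcal L_1=\{k_0\Gamma^i:i\ge0\}\cup\{k_02^{2^i}:i\ge0\}.$$

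Since $\Gamma\le2Q^{1/(\rho k_0)}$, we have $\prod_r(1+t_r)\ge\frac18\log n$, as Lemma 3.3 requires. Both $K_1$ and $K_2$ are powers of two in $[k_0,k_1]$, so the algorithm is well defined.

Let $k=\max\{k_0,k_\tau(x)\}$. The cap $k_1$ is safe. By Lemma 3.4, with probability at least $0.96$, both $K_1$ and $K_2$ are safe and

$$K_1\le B^2\Gamma k,\qquad K_1\le B^3k^2,\qquad K_2\le2B^2k .$$

The first two bounds come from the two families of levels in $\mathcal L_1$. On this event, the costs are as follows.

- In round 1, the estimate takes $O(\rho k_0+\log\log n)$ measurements. This is $O(\rho k_0)$, because $(1+\rho)^R\ge\log n$. The copies take $O(k_1t_1)=O(\rho k_0)$ in total, since their costs form a geometric series.
- In round 2, the estimate takes $O(\log2K_1)=O(k)$ measurements. The copies take $O(K_1t_2)=O(\rho k)$.
- Each later round takes $O(\rho K_2)=O(\rho k)$ measurements.

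The randomness of the copies is independent of $K_1$ and $K_2$. So with conditional probability at least $0.9$, copy $K_2$ has error at most

$$1200\operatorname{Err}(x,K_2)\le1200B^2\tau .$$

This proves the theorem with $C_0=1200B^2$. □

**Corollary 3.6.** *Fix $R\ge2$ and $C\ge C_0$. For $k_1\le n^{0.9}$, the optimal overhead on $[k_0,k_1]$ is within a constant factor of the least $\rho\ge1$ with $F_1(\rho)\ge\log n$. The three bounds of Corollary 2.7 on $[1,n]$ are tight, and so is its last bound when $\log n\le k_0\le n^{0.8}$.*

*Proof.* Suppose overhead $\rho$ is achievable, so that $F_c(\rho)\ge c\log n$ by Theorem 2.6. Each factor $1+t$ of $F_c(\rho)$ becomes at least $1+2t/c$ in $F_1(2\rho/c)$. For large $n$, some factor has $t\ge1$, and that factor grows by a factor of at least $1/c$. Thus $F_1(2\rho/c)\ge\log n$. Together with Theorem 3.5, this proves the first claim.

On $[1,n]$, apply Theorem 3.5 with the following values.

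- For $R=2$, take $\rho=2\log n$. Then $Q^{1/\rho}=\sqrt2$.
- For $R=3$, take $\rho=2\log n/\log\log n$. Then $Q^{1/\rho}=\sqrt{\log n}$, so $F_1(\rho)\ge\rho^2/\sqrt{\log n}\ge\log n$.
- For $R\ge4$, take $\rho=\log^{1/(R-2)}n$.

If $k_0\ge\log n$, then $Q^{1/(\rho k_0)}\le2$, and $\rho=2\log^{1/(R-1)}n$ suffices. □

**Theorem 3.7.** *For $C\ge C_0$, there is an $R$-round algorithm with expected overhead $O(\log n)$ if $R=2$, and $O(\log^{1/(R-2)}n)$ if $R\ge3$.*

*Proof.* Run Algorithm 3.2 with $k_0=1$ and $k_1=2^{\lceil\log n\rceil}$. Accuracy follows as in Theorem 3.5. Write $k=k_\tau(x)$.

For $R=2$, take $\mathcal L_1=\{2^i:i\ge0\}$, $t_1=0$ and $t_2=\log n$. Lemma 3.4(b) gives $\mathbb EK_1=O(k)$, so the expected cost is $O(k\log n)$.

For $R\ge3$, take $\mathcal L_1=\{2^{2^i}:i\ge0\}$ and $t_1=t_2=0$, with $t_r=\log^{1/(R-2)}n$ for $r\ge3$. Round 1 costs $O(\log\log n)$. In that round $\ell^{(i)}\le(Bk)^{2^i}$, so Lemma 3.4(b) gives $\mathbb E\log K_1=O(\log2k)$. This bounds the expected cost of round 2. The same lemma gives $\mathbb EK_2=O(k)$, so the later rounds cost $O(k\log^{1/(R-2)}n)$ in expectation. □

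## A Appendix for Lower Bound

**Lemma A.1.** *Let $\gamma$ and $\Delta_v$ be as in Lemma 2.1. For all $u,v\in\mathbb R^m$,*

$$\|\gamma*(\Delta_v-2\Delta_{v/\sqrt2})\|=O(\min\{1,\|v\|_2^4\}),\qquad\|\gamma*\Delta_u*\Delta_v\|=O(\|u\|_2^2\|v\|_2^2),$$

*with absolute constants that do not depend on $m$.*

*Proof.* Let $\phi$ be the density of $\gamma$, and let $\partial_v$ be the derivative along $v$. By rotation invariance, $\|\partial_v^p\phi\|_{L_1}=a_p\|v\|_2^p$. Here $a_p$ is the $L_1$ norm of the $p$th derivative of the one-dimensional Gaussian density.

The density of $\gamma*\Delta_v$ is $\frac12(\phi(\cdot+v)+\phi(\cdot-v))-\phi$. Taylor's formula with integral remainder gives

$$\|\gamma*\Delta_v\|\le\frac{a_2}2\|v\|_2^2,\qquad\Big\|\gamma*\Delta_v-\frac12\partial_v^2\phi\Big\|\le\frac{a_4}{24}\|v\|_2^4 .$$

Since $\partial_v^2=2\partial_{v/\sqrt2}^2$, the second-order terms cancel in $\gamma*(\Delta_v-2\Delta_{v/\sqrt2})$. Its norm is also at most $6$, which proves the first claim.

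For the second claim, write $\gamma$ as the convolution of two copies of $N(0,I/2)$. Convolve one with $\Delta_u$ and the other with $\Delta_v$, and apply the second-order bound to each after rescaling. □

## B Appendix for Upper Bound

**Theorem B.1** ([HMT11, Proposition 10.4]). *Let $G$ be a $d\times(d+p)$ standard Gaussian matrix with $d\ge2$ and $p\ge4$. For every $t\ge1$, its pseudoinverse satisfies*

$$\Pr\Big[\|G^\dagger\|_{\mathrm{op}}\ge\frac{e\sqrt{d+p}}{p+1}\,t\Big]\le t^{-(p+1)} .$$

*Proof of Lemma 3.1.* If $D<2k$, measure every coordinate and keep the largest $k$. Otherwise, let $G$ be an $m\times D$ standard Gaussian matrix with $m\ge4k+4$. Return a $k$-sparse $\hat z$ minimizing $\|G\hat z-Gz\|_2$.

Apply Theorem B.1 with $t=2\lambda$ to the transpose of each set of $2k$ columns. Except with probability $\binom D{2k}(2\lambda)^{-m/2}$, every $2k$-sparse $v$ satisfies

$$\|Gv\|_2\ge\frac{\sqrt m}{4e\lambda}\|v\|_2 .$$

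Let $u$ be a best $k$-sparse approximation of $z$. Except with probability $e^{-m/2}$, we have $\|G(z-u)\|_2\le2\sqrt m\operatorname{Err}(z,k)$. The two failure probabilities sum to at most $\delta$ for some $m=O_\delta\big(k+k\frac{\log(D/k)}{\log2\lambda}\big)$.

By the choice of $\hat z$, we have $\|G(\hat z-u)\|_2\le2\|G(z-u)\|_2$. Hence $\|\hat z-u\|_2\le16e\lambda\operatorname{Err}(z,k)$, and so $\|z-\hat z\|_2\le45\lambda\operatorname{Err}(z,k)$. □
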